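# Manifold estimation over subclasses and the size of Le Cam's mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $d$-dimensional manifold with reach bounded below can be estimated from $n$ noiseless observations, with density bounded below, at the Hausdorff rate $(\log n/n)^{2/d}$. We show that over any subclass of VC dimension $1\le V\le n$ the risk is at most of order $(\log(eV)/n)^{2/d}$. Over $K$ manifolds the logarithm thus becomes $\log\log K$. If the model contains a manifold with a flat piece and some slack in its constraints, the worst subclass attains this bound, and we find the exact constant when $V\to\infty$. The same bound limits Le Cam's convex hull method as soon as one of the two hulls comes from the subclass. To produce the factor $\log n$, both hulls must therefore involve $\exp(n^{c})$ manifolds for some $c>0$.

**MSC 2020 subject classifications:** Primary 62C20; secondary 62G05, 62R30.

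**Keywords and phrases:** manifold estimation, convex hull testing, VC dimension, adaptive estimation.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be drawn independently from a distribution $Q$ carried by an unknown $d$-dimensional manifold $\mathsf M\subset\mathbb R^D$. The reach of $\mathsf M$ and the density of $Q$ are bounded below, and the loss is the Hausdorff distance
$$H(A,A')=\inf\{\epsilon>0: A\subseteq A'\oplus\epsilon,\ A'\subseteq A\oplus\epsilon\},$$
where $A\oplus\epsilon$ is the closed $\epsilon$-neighbourhood of $A$. We study the minimax risk when $\mathsf M$ is known to lie in a given subclass.

Over the whole class, Genovese et al. (2012b) obtained an upper bound of order $(\log n/n)^{2/d}$ and a two-point lower bound of order $n^{-2/d}$. Kim and Zhou (2015) showed that the logarithm is necessary. Computable estimators with this rate were given by Aamari and Levrard (2018) and Divol (2021), the latter without knowledge of the model parameters. Aamari and Levrard (2019) treated higher smoothness. A logarithm of the same kind occurs in sup-norm recovery of functions from random points (Bauer et al., 2017).

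Kim and Zhou use the convex hull inequality of Le Cam (1973); see also Yu (1997). Suppose each manifold of a set $\mathcal M_0$ is at distance at least $2\gamma$ from each manifold of a set $\mathcal M_1$. Let $\mathbb P_i$ be a mixture of laws of the sample under $\mathcal M_i$. Then the minimax risk over $\mathcal M_0\cup\mathcal M_1$ is at least
$$\gamma\,|\mathbb P_0\wedge\mathbb P_1|,\tag{1}$$
where $|\mathbb P_0\wedge\mathbb P_1|$ is the total mass of the minimum of the two measures. Each of their sets has about $\exp(cn/\log n)$ members. They observe that a much smaller construction, one manifold against many manifolds with a single bump, does not work, although its analogue does for sparse normal means. This raises two questions. How many manifolds does it take to produce the logarithm? And what quantity is it the logarithm of?

We show that it is the logarithm of a VC dimension, capped at $n$. Over a subclass of dimension $V\le n$ the risk is at most
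$$\frac{1+\delta}{4\kappa}\Big(\frac{\log V}{nb\,\omega_d}\Big)^{2/d}+C_\delta\, n^{-2/d}\tag{2}$$
for any $\delta>0$ (Theorem 1). Here $\kappa$ and $b$ are the lower bounds on the reach and the density, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. A single estimator achieves this along any nested sequence of subclasses. The quantity (1) obeys the same bound whenever $\mathcal M_0$ has dimension $V$, whatever $\mathcal M_1$ is (Theorem 2). Under a non-degeneracy condition on the model, both bounds are attained by the worst subclass, including the leading constant when $V\to\infty$ (Theorem 3).

Several of our tools come from learning theory. We use the analogue for sets of the graph dimension of Attias et al. (2023), and we analyse interpolators as they do, through the disambiguation lemma of Alon et al. (2021). Voting among independent interpolators is analysed as in Aden-Ali et al. (2024); Høgsgaard et al. (2026) give the version for regression. These works bound the *mass* of the set where an estimator errs by about $V/n$. That set could be a single ball, with an error of order $(V/n)^{2/d}$ at its centre. The new step is to repair such an estimator so that $V$ is replaced by $\log V$. The use of an optimal recovery problem to find a sup-norm constant goes back to Korostelev (1993) and Donoho (1994).

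Section 2 states the results. Section 3 proves them, using lemmas whose proofs are in Section 4.

## 2. Main theorems

Fix $1\le d<D$, $\kappa>0$, $0<b<B<\infty$ and a compact set $\mathcal K\subset\mathbb R^D$. Let $\mathcal M$ be the class of compact $d$-dimensional $C^1$ submanifolds without boundary that lie in $\mathcal K$ and have reach at least $\kappa$. Thus each point at distance less than $\kappa$ from $\mathsf M\in\mathcal M$ has a unique nearest point in $\mathsf M$, and $\pi_{\mathsf M}$ denotes this projection. Let $\mathcal G(\mathsf M)$ be the set of distributions on $\mathsf M$ whose density with respect to $d$-dimensional volume lies in $[b,B]$. For $\mathcal F\subseteq\mathcal M$ put
$$R_n(\mathcal F)=\inf_{\widehat{\mathsf M}}\ \sup_{\mathsf M\in\mathcal F}\ \sup_{Q\in\mathcal G(\mathsf M)}\mathbb E_{Q^n}H(\widehat{\mathsf M},\mathsf M).$$
Estimators take values in the nonempty compact sets and need not be manifolds. Subclasses are assumed to be analytic (for example Borel) for the Hausdorff metric, so that the selections made below can be taken universally measurable.

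Say that $\mathcal F$ *$\varepsilon$-shatters* a finite set $U\subset\mathbb R^D$ if, for every $I\subseteq U$, some $\mathsf M\in\mathcal F$ contains $U\setminus I$ and is at distance more than $\varepsilon$ from each point of $I$. Let $V_\varepsilon(\mathcal F)$ be the supremum of the sizes of such sets. Then $V_0(\mathcal F)$ is the VC dimension of $\mathcal F$ as a family of subsets of $\mathbb R^D$, and
$$V_\varepsilon(\mathcal F)\le V_0(\mathcal F)\le\log_2|\mathcal F|.\tag{3}$$
Write
$$\varepsilon_n=n^{-2/d},\qquad v_n(\mathcal F)=\min\{n,\max\{1,V_{\varepsilon_n}(\mathcal F)\}\},\qquad \psi_n(t)=\frac1{4\kappa}\Big(\frac{t}{nb\,\omega_d}\Big)^{2/d}.$$
We use $a_n\asymp b_n$ when the ratio is bounded away from $0$ and $\infty$, and $a_n\sim b_n$ when it tends to $1$. Constants may depend on the model and on the accuracy parameter $\delta$, but never on $n$, $\mathsf M$, $Q$ or the subclass.

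The idea behind the first theorem is as follows. A given ball of radius $r$ on $\mathsf M$ is empty with probability at most about $\exp(-nb\,\omega_dr^d)$, and such a hole leaves an uncertainty of $r^2/(4\kappa)$. The factor $\log n$ comes from a union bound over all locations. In a class of dimension $V$, a small part of the sample gives a pilot estimate that is accurate except at about $V$ locations. These are independent of the rest of the sample, and holes elsewhere do no harm. So the union bound needs only about $V$ terms.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For every $n$ and every sequence $\mathcal F_1\subseteq\mathcal F_2\subseteq\dots\subseteq\mathcal F_\infty=\mathcal M$, there is one estimator $\widehat{\mathsf M}$ such that, for all $1\le k\le\infty$,*
$$\sup_{\mathsf M\in\mathcal F_k}\ \sup_{Q\in\mathcal G(\mathsf M)}\mathbb E_{Q^n}H(\widehat{\mathsf M},\mathsf M)\le(1+\delta)\,\psi_n\big(\log v_n(\mathcal F_k)\big)+Cn^{-2/d}.$$

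Let $L_n(\mathcal F)$ be the supremum of (1) over all $\gamma>0$, all $2\gamma$-separated finite sets $\mathcal M_0\subseteq\mathcal F$ and $\mathcal M_1\subseteq\mathcal M$, and all $\mathbb P_i$ in the convex hull of $\{Q^n:Q\in\mathcal G(\mathsf M),\ \mathsf M\in\mathcal M_i\}$. The set $\mathcal M_1$ is not restricted to $\mathcal F$, so Theorem 1 does not by itself bound $L_n(\mathcal F)$.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for all $n$ and $\mathcal F\subseteq\mathcal M$,*
$$L_n(\mathcal F)\le(1+\delta)\,\psi_n\big(\log v_n(\mathcal F)\big)+Cn^{-2/d}.$$

For lower bounds the model must have room for bumps.

**Condition (A).** Some $\mathsf M_\circ\in\mathcal M$ lies in the interior of $\mathcal K$, has reach greater than $\kappa$, contains a flat $d$-dimensional disc, and satisfies $b\operatorname{vol}(\mathsf M_\circ)<1<B\operatorname{vol}(\mathsf M_\circ)$.

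**Theorem 3.** *Assume (A) and let $\delta\in(0,1)$. There are $c,C>0$ such that, for all large $n$ and all integers $1\le v\le n$, some $\mathcal F\subseteq\mathcal M$ with $|\mathcal F|\le2^v$ satisfies*
$$\min\{R_n(\mathcal F),L_n(\mathcal F)\}\ge\max\big\{cn^{-2/d},\ (1-\delta)\,\psi_n(\log v)-Cn^{-2/d}\big\}.$$

Together with (3), the three theorems determine the worst case for each dimension and each cardinality.

**Corollary 4.** *Assume (A). As $n\to\infty$, uniformly over integers $1\le V\le n$,*
$$\sup_{V_0(\mathcal F)\le V}R_n(\mathcal F)\asymp\Big(\frac{\log(eV)}n\Big)^{2/d},$$
*and the left side is $\sim\psi_n(\log V)$ if $V\to\infty$. If $K_n\to\infty$ and $K_n\le2^n$, then*
$$\sup_{|\mathcal F|\le K_n}R_n(\mathcal F)\sim\frac1{4\kappa}\Big(\frac{\log\log K_n}{nb\,\omega_d}\Big)^{2/d}.$$
*The same statements hold for $L_n$.*

The case $V=n$ corresponds to the unrestricted problem and gives $R_n(\mathcal M)\sim\psi_n(\log n)$ under (A).

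**Remark 1** (How large the mixtures must be). By Theorem 2, testing one manifold against a mixture never improves the order $n^{-2/d}$, however the alternatives are chosen. If either hull involves only polynomially many manifolds, (1) is $O((\log\log n/n)^{2/d})$. To reach $\psi_n(\beta\log n)$ for a fixed $\beta\in(0,1]$, *each* hull must involve at least $\exp(n^{\beta-o(1)})$ manifolds. Under (A), Theorem 3 shows that $\exp(n^\beta)$ suffice, up to a factor $1+o(1)$ in the bound. Theorem 1 similarly restricts every other lower bound argument that is based on finitely many manifolds.

**Remark 2** (Fitting the data is not enough). Take $\mathsf M_\circ$ together with the manifolds having one outward bump, at one of about $n/\log^2n$ disjoint sites, as in Section 3.5. This class has VC dimension one, so its risk is $O(n^{-2/d})$. But if the truth is $\mathsf M_\circ$ and the bumps have height $c(\log n/n)^{2/d}$ with $c$ small, some site is empty with probability tending to one. The class then contains a manifold that passes through all the data and has error of order $(\log n/n)^{2/d}$.

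For an application, fix an integer $q$. Call a subset of $\mathbb R^D$ a *piece* if it is defined by a Boolean combination of at most $q$ polynomial inequalities of degree at most $q$. Let $\mathcal A_s$ consist of the members of $\mathcal M$ that are unions of at most $s$ pieces. For $q$ large enough this includes, for example, the curves of $\mathcal M$ made of $s$ circular arcs or $s$ cubic spline segments with free knots.

**Corollary 5.** *For each $\delta\in(0,1)$, one estimator, not depending on $s$, has risk at most $(1+\delta)\psi_n(\log\min\{s,n\})+Cn^{-2/d}$ over $\mathcal A_s$ for every $s\ge1$, where $C$ also depends on $q$. If (A) holds with a semialgebraic $\mathsf M_\circ$ and $q$ is large enough, then $R_n(\mathcal A_{s_n})\sim\psi_n(\log\min\{s_n,n\})$ whenever $s_n\to\infty$.*

**Remark 3** (Scope). We treat only the noiseless model. The estimator uses $d$, $\kappa$, $b$ and $\mathcal K$, and we make no claim about its computation. Corollary 4 concerns the worst class of a given dimension, and a particular class can be easier.

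## 3. Proof of main results

After some local geometry (Section 3.1), the proof has four steps: (i) constructing an estimator from pilots and a local repair, (ii) bounding the number of places that need repair and the cost of each, (iii) turning an estimator into a test, and (iv) constructing the least favourable classes.

### 3.1. Local geometry

We use two standard facts. The first is Theorem 4.18 of Federer (1959). The second is the usual local graph representation. It follows from the first, the Lipschitz variation of tangent planes (Boissonnat et al., 2019) and the inverse function theorem.

**(G1)** A compact $C^1$ submanifold $\mathsf M$ has reach at least $\kappa$ if and only if $\operatorname{dist}(y-x,T_x\mathsf M)\le|y-x|^2/(2\kappa)$ for all $x,y\in\mathsf M$.

**(G2)** There are $r_0,\theta_0>0$ with the following property. Take orthonormal coordinates $(u,w)\in\mathbb R^d\times\mathbb R^{D-d}$ and let $Z=\{|u|<r_0,|w|<r_0\}$. Suppose $\mathsf M\in\mathcal M$ has a point $(u_0,w_0)$ of norm at most $r_0/10$ whose tangent plane makes an angle $\theta\le\theta_0$ with $\{w=0\}$. Then $\mathsf M\cap Z$ is the graph of a function $f_{\mathsf M}$ on $\{|u|<r_0\}$, the derivative $Df_{\mathsf M}$ is $C$-Lipschitz, and $\|Df_{\mathsf M}(u_0)\|\le C\theta$.

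On a convex set where $\|Df_{\mathsf M}\|\le\theta$, (G1) gives
$$|f_{\mathsf M}(u')-f_{\mathsf M}(u)-Df_{\mathsf M}(u)(u'-u)|\le\frac{(1+\theta^2)^{3/2}}{2\kappa}\,|u'-u|^2 .\tag{4}$$
Adding (4) to its counterpart with $u$ and $u'$ exchanged shows that the second derivative of $f_{\mathsf M}$ along any line has norm at most $(1+\theta^2)^{3/2}/\kappa$ almost everywhere on that set.

*Coordinates at $z\in\mathsf M$* have origin $z$ and horizontal plane $T_z\mathsf M$. The part of $\mathsf M\cap Z$ above a set of volume $a$ has $Q$-mass at least $ba$. In particular, small open balls $\mathcal B(z,r)$ have mass at least $cr^d$.

For a finite set $S$ define
$$\mathcal V_\rho(S)=\{\mathsf M'\in\mathcal M:S\subseteq\mathsf M'\subseteq S\oplus\rho\},\qquad \rho_n=(n^{-1}\log^2n)^{1/d}.$$
Call a sample $S$ from $Q\in\mathcal G(\mathsf M)$ *$\rho$-dense* if $\mathsf M\in\mathcal V_\rho(S)$. Since $\mathsf M$ is covered by $C\rho^{-d}$ balls of radius $\rho/2$ centred on it, for small $\rho$ we have
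$$\mathbb P(S\text{ is not }\rho\text{-dense})\le C\rho^{-d}\exp(-c|S|\rho^d).\tag{5}$$
For $\rho=\rho_n$ and $|S|\asymp n$, this is smaller than any power of $n$.

**Lemma 6.** *Let $\mathsf M,\mathsf M'\in\mathcal M$, use coordinates at $z\in\mathsf M$, and let $r,\rho>0$ be small enough.*

*(a) Suppose each point of $\mathsf M$ within $8dr$ of $z$ is within $r$ of $\mathsf M\cap\mathsf M'$. Then $\mathsf M'\cap Z$ is a graph as in (G2), with $|f_{\mathsf M'}(u)|\le C(r+|u|)^2$ and $\|Df_{\mathsf M'}(u)\|\le C(r+|u|)$.*

*(b) Suppose $\mathsf M,\mathsf M'\in\mathcal V_\rho(S)$. Then (a) applies with $r=\rho$, and $H(\mathsf M,\mathsf M')\le C\rho^2$. If $x=(u,w)$ with $u=O(\rho)$ and $w=O(\rho^2)$, then*
$$\pi_{\mathsf M'}(x)=(u,f_{\mathsf M'}(u))+O(\rho^3).\tag{6}$$

### 3.2. Construction of the estimator

Fix $\eta\in(0,1/12)$. From now on constants may depend on $\eta$, and $n$ is large. Write $\varepsilon=\varepsilon_n$, $\rho=\rho_n$ and $\mathcal V=\mathcal V_\rho$. Note that $\rho^3=o(\varepsilon)$ and $\rho^2=o(\sqrt\varepsilon)$.

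Split the sample into parts $S_1,\dots,S_6$ of size $m=\lfloor\eta n\rfloor$ and a main part $S_0$ of size $n_0=n-6m$. Put $\Psi(t)=(1+\eta)\psi_{n_0}(t)$.

*Pilots.* For $i=1,\dots,5$, select $\mathsf M_i\in\mathcal V(S_i)\cap\mathcal F_k$ with $k$ as small as possible, using the same rule for each $i$.

*Threshold.* Let $W$ be the set of points at distance more than $\varepsilon$ from at least two pilots. Put
$$\hat s=|S_6\cap W|,\qquad\hat t=(1+\eta)\log(e+\hat s).$$

*Repair.* Let $X$ be the set of points of the lattice $(\varepsilon/\sqrt D)\mathbb Z^D$ within $\varepsilon$ of some member of $\mathcal V(S_0)$. For $x\in X$ define two objects.

- $\mathsf B_x$ is the smallest closed ball containing $\{\pi_{\mathsf M'}(x):\mathsf M'\in\mathcal V(S_0)\}$. Its centre is $c_x$ and its radius is $\varrho_x$.
- $p_x$ is one of the five points $\pi_{\mathsf M_i}(x)$, chosen to minimise the radius of a ball around it that contains three of the five, counted with multiplicity.

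Set $\hat y_x=c_x$ if $\varrho_x\le\Psi(\hat t)$. Otherwise let $\hat y_x$ be the point of $\mathsf B_x$ nearest to $p_x$. The estimator is
$$\widehat{\mathsf M}=\{\hat y_x:x\in X\}.$$
If any step is undefined, put $\widehat{\mathsf M}=\{Y_1\}$. In all cases $\widehat{\mathsf M}$ lies in the convex hull of $\mathcal K$, so the loss is bounded.

Let $\mathcal E_0$ be the event that $S_0$ is $\rho$-dense, and $\mathcal E_1$ the event that $S_1,\dots,S_5$ all are. On $\mathcal E_0\cap\mathcal E_1$ every step is defined. By Lemma 6, on this event
$$\operatorname{dist}(x,\mathsf M)\le C\rho^2,\qquad\varrho_x\le C\rho^2,\qquad\pi_{\mathsf M}(x)\in\mathsf B_x\qquad(x\in X).$$
These three relations need only $\mathcal E_0$. Each point of $\mathsf M$ is within $\varepsilon/2$ of a lattice point, so
$$H(\widehat{\mathsf M},\mathsf M)\le\max_{x\in X}|\hat y_x-\pi_{\mathsf M}(x)|+\varepsilon.\tag{7}$$

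### 3.3. The number and the cost of repairs

**Lemma 7.** *If $\mathsf M\in\mathcal F_k$ and $v=v_n(\mathcal F_k)$, then $\mathbb E[\mathbb 1_{\mathcal E_1}\,nQ(W)]\le Cv\log^2(ev)$.*

Call $x\in X$ *bad* if $|\pi_{\mathsf M_i}(x)-\pi_{\mathsf M}(x)|>3\varepsilon$ for at least three pilots. If $x$ is not bad, three of the five projections are within $3\varepsilon$ of $\pi_{\mathsf M}(x)$. The ball of radius $6\varepsilon$ around $p_x$ then contains three of the five, and hence one of those three. Thus
$$|p_x-\pi_{\mathsf M}(x)|\le9\varepsilon\quad\text{if $x$ is not bad.}\tag{8}$$

**Lemma 8.** *On $\mathcal E_1$ there are points $z_1,\dots,z_N\in\mathsf M$, depending only on $Q$ and the pilots, with $N\le CnQ(W)$, such that on $\mathcal E_0$ every bad $x$ is within $3\sqrt\varepsilon$ of some $z_j$.*

For $z\in\mathsf M$, let $\varrho(z)=\max\{\varrho_x:x\in X,\ |x-z|\le3\sqrt\varepsilon\}$ on $\mathcal E_0$, and $\varrho(z)=0$ otherwise. It is a function of $S_0$ alone.

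**Lemma 9.** *For all $z\in\mathsf M$ and $t\ge0$, $\ \mathbb P(\varrho(z)>\Psi(t))\le Ce^{-t}$.*

### 3.4. From estimation to testing

The next lemma says that the loss of any fixed estimate can itself be estimated without a logarithm, over the whole of $\mathcal M$. For a sample $S$ of size $m$ and a nonempty compact subset $A$ of the convex hull of $\mathcal K$, let
$$\hat h(A)=\inf\{H(A,\mathsf M'):\mathsf M'\in\mathcal V_{\rho_m}(S)\},$$
with $\hat h(A)=0$ if $\mathcal V_{\rho_m}(S)$ is empty.

**Lemma 10.** *For large $m$, all such $A$, all $\mathsf M\in\mathcal M$ and all $Q\in\mathcal G(\mathsf M)$,*
$$\mathbb E\big(\hat h(A)-H(A,\mathsf M)\big)_+\le Cm^{-2/d},\qquad\mathbb E\big((1-C\rho_m)H(A,\mathsf M)-\hat h(A)\big)_+\le Cm^{-2/d}.$$

### 3.5. Construction of finite subclasses

We place inward and outward bumps on a flat piece, as Kim and Zhou (2015) do. The profile is the parabolic version of the bump of Genovese et al. (2012a):
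$$\phi(\lambda)=\begin{cases}1/4-\lambda^2/2,&|\lambda|\le1/2,\\(1-|\lambda|)^2/2,&1/2\le|\lambda|\le1,\\0,&|\lambda|\ge1.\end{cases}\tag{9}$$

Assume (A). Choose coordinates and $a>0$ such that $\mathsf M_\circ\cap[-3a,3a]^D=[-3a,3a]^d\times\{0\}$. Given $1\le v\le n$, set
$$v'=\min\{v,\lfloor n/\log^2n\rfloor\},\qquad t=\max\{1,(1-\eta)\log v'\},\qquad nb\,\omega_dr^d=t .$$
Divide $[-a,a]^d$ into $\lceil v'^{1/d}\rceil^d\le2^dv'$ congruent cubes, and let $u_1,\dots,u_{v'}$ be the centres of $v'$ of them. Since $v'r^d\to0$, the balls $\mathcal B(u_j,r)$ lie inside their cubes for large $n$.

For $\sigma\in\{-1,1\}^{v'}$, obtain $\mathsf M_\sigma$ from $\mathsf M_\circ$ by replacing $[-a,a]^d\times\{0\}$ with the graph, in the $(d+1)$st coordinate, of
$$f_\sigma(u)=\frac{r^2}\kappa\sum_{j=1}^{v'}\sigma_j\,\phi\Big(\frac{|u-u_j|}r\Big).$$
Let $Q_\sigma$ be the distribution with density $b$ on the bumps and constant density on the rest of $\mathsf M_\sigma$.

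**Lemma 11.** *For large $n$, uniformly in $v$, we have $\mathsf M_\sigma\in\mathcal M$, $Q_\sigma\in\mathcal G(\mathsf M_\sigma)$, and $H(\mathsf M_\sigma,\mathsf M_{\sigma'})\ge2\psi_n(t)$ for $\sigma\ne\sigma'$. Let $\mathbb P_0$ and $\mathbb P_1$ be the uniform mixtures of $Q_\sigma^n$ over the $\sigma$ with an even, respectively odd, number of positive entries. Then*
$$|\mathbb P_0\wedge\mathbb P_1|\ge\frac\mu{1+\mu},\qquad\text{where }\mu=(1+o(1))\,v'e^{-t}.$$

### 3.6. Proof of main results

*Proof of Theorem 1.* Bounded $n$ is covered by enlarging $C$. By (5), the complement of $\mathcal E_0\cap\mathcal E_1$ contributes $O(\varepsilon)$ to the risk.

On $\mathcal E_0\cap\mathcal E_1$, the error $|\hat y_x-\pi_{\mathsf M}(x)|$ is at most $\Psi(\hat t)$ if $\varrho_x\le\Psi(\hat t)$. Otherwise it is at most $\min\{|p_x-\pi_{\mathsf M}(x)|,2\varrho_x\}$, because $\mathsf B_x$ is convex and contains $\pi_{\mathsf M}(x)$. So (7), (8) and Lemma 8 give
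$$H(\widehat{\mathsf M},\mathsf M)\le\Psi(\hat t)+10\varepsilon+2\sum_{j=1}^N\varrho(z_j)\,\mathbb 1\{\varrho(z_j)>\Psi(\hat t)\}.\tag{10}$$

Integrating the tail bound of Lemma 9 shows that, for $t\ge1$,
$$\mathbb E\big[\varrho(z)\mathbb 1\{\varrho(z)>\Psi(t)\}\big]\le C\varepsilon\, t^{2/d}e^{-t}\le C\varepsilon\, e^{-t/(1+\eta)}.$$
Now $S_0$ is independent of $S_1,\dots,S_6$. Given those six parts, the sum in (10) therefore has mean at most $C\varepsilon N/(e+\hat s)$. Given the pilots, $\hat s$ is binomial with parameters $m$ and $Q(W)$, so
$$\mathbb E\big[(1+\hat s)^{-1}\mid S_1,\dots,S_5\big]\le\frac1{mQ(W)}.$$
Since $N\le CnQ(W)$, the sum contributes $O(\varepsilon)$ to the risk. (If $Q(W)=0$, the sum is empty.)

Finally, let $\mathsf M\in\mathcal F_k$ and $v=v_n(\mathcal F_k)$. The function $s\mapsto\log^{2/d}(e+s)$ is concave on $[0,\infty)$. Jensen's inequality and Lemma 7 give
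$$\mathbb E[\mathbb 1_{\mathcal E_1}\Psi(\hat t)]\le\Psi\Big((1+\eta)\log\big(e+Cv\log^2(ev)\big)\Big).$$
We have $\log(e+Cv\log^2(ev))\le(1+\eta)\log v+C$ and $n_0\ge(1-6\eta)n$. For $\eta$ small in terms of $\delta$, the right side is thus at most $(1+\delta)\psi_n(\log v)+C\varepsilon$. ∎

*Proof of Theorem 2.* Again we may take $n$ large. Let $\mathcal M_0,\mathcal M_1,\gamma,\mathbb P_0,\mathbb P_1$ be as in the definition of $L_n(\mathcal F)$, and let $m=\lfloor\eta n\rfloor$. From the first $n-m$ observations, compute the estimator $\widehat{\mathsf M}$ of Theorem 1 with $\mathcal F_1=\mathcal M_0$. Let $R$ be its maximal risk over $\mathcal M_0$. From the last $m$ observations, compute $\hat h$. Put
$$\widehat\Delta=\hat h(\widehat{\mathsf M})+\min_{\mathsf M'\in\mathcal M_0}H(\widehat{\mathsf M},\mathsf M').$$

We apply Lemma 10 conditionally on $\widehat{\mathsf M}$. Its first inequality gives $\mathbb E_{\mathbb P_0}\widehat\Delta\le2R+Cm^{-2/d}$. For $\mathsf M\in\mathcal M_1$, the triangle inequality gives
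$$H(\widehat{\mathsf M},\mathsf M)+\min_{\mathsf M'\in\mathcal M_0}H(\widehat{\mathsf M},\mathsf M')\ge2\gamma .$$
With $\Gamma=2\gamma(1-C\rho_m)$, the second inequality of the lemma then gives $\mathbb E_{\mathbb P_1}(\Gamma-\widehat\Delta)_+\le Cm^{-2/d}$. Hence
$$\Gamma\,|\mathbb P_0\wedge\mathbb P_1|\le\int\big(\widehat\Delta+(\Gamma-\widehat\Delta)_+\big)\,d(\mathbb P_0\wedge\mathbb P_1)\le2R+Cm^{-2/d}.$$
Since $V_\varepsilon$ is nonincreasing in $\varepsilon$, we have $v_{n-m}(\mathcal M_0)\le v_n(\mathcal F)$. Bound $R$ by Theorem 1 with $\delta/2$ in place of $\delta$, and take $\eta$ small. ∎

*Proof of Theorem 3.* Let $\mathcal F=\{\mathsf M_\sigma\}$. By (1) and Lemma 11, both $R_n(\mathcal F)$ and $L_n(\mathcal F)$ are at least $\psi_n(t)\mu/(1+\mu)$, where
$$\mu=(1+o(1))\min\{v'/e,\ v'^{\,\eta}\}.$$
Since $t\ge1$ and $\mu\ge1/3$ for large $n$, this is at least $cn^{-2/d}$.

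For large $n$ we also have $\log v'\ge(1-\eta)\log v$. Once $v$ exceeds a constant, the bound is therefore at least $(1-\eta)\psi_n((1-\eta)^2\log v)$. For smaller $v$, the second term in the theorem is negative when $C$ is large. Take $\eta$ small. ∎

*Proof of Corollary 4.* Use (3) with Theorems 1 and 2. For the lower bounds, apply Theorem 3 with $v=V$ or $v=\lfloor\log_2K_n\rfloor$. Then let $\delta\to0$. ∎

*Proof of Corollary 5.* Polynomials of degree at most $q$ form a finite-dimensional space. By Sauer's lemma, unions of $s$ pieces cut out at most $(j+1)^{Cs}$ subsets of a $j$-point set. Hence $V_0(\mathcal A_s)\le Cs\log(es)$, and Theorem 1 with $\mathcal F_s=\mathcal A_s$ gives the upper bound.

If $\mathsf M_\circ$ is semialgebraic and $q$ is large, then $\mathsf M_\sigma$ is a union of at most $2^dv'+1$ pieces: one above each small cube and one for the remainder. The class used for Theorem 3, with $v=\min\{n,\lfloor(s_n-1)/2^d\rfloor\}$, thus lies in $\mathcal A_{s_n}$. ∎

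## 4. Proofs of auxiliary lemmas

### 4.1. Proof of Lemma 6

(a) Let $e_1,\dots,e_d$ be the horizontal basis vectors. Choose $y_0,\dots,y_d\in\mathsf M\cap\mathsf M'$ within $r$ of the points of $\mathsf M$ above $0,4dre_1,\dots,4dre_d$.

The vector $(y_j-y_0)/(4dr)$ has horizontal part within $1/(2d)$ of $e_j$. By (G1) for $\mathsf M$, its vertical part is $O(r)$. By (G1) for $\mathsf M'$, it is within $O(r)$ of $T_{y_0}\mathsf M'$. The matrix of horizontal parts is within $1/2$ of the identity in operator norm. So $T_{y_0}\mathsf M'$ makes an angle $O(r)$ with the horizontal plane.

The point $y_0$ has horizontal part $O(r)$ and vertical part $O(r^2)$. Applying (G2) at $y_0$ gives both bounds.

(b) We have $S\subseteq\mathsf M\cap\mathsf M'$ and $\mathsf M\subseteq S\oplus\rho$, so (a) applies at every $z\in\mathsf M$ and gives $\operatorname{dist}(z,\mathsf M')\le C\rho^2$. Exchanging the two manifolds bounds $H$.

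The point $\pi_{\mathsf M'}(x)$ is within $O(\rho^2)$ of $x$, so it has the form $(u',f_{\mathsf M'}(u'))$ with $u'=O(\rho)$. The first order condition for a nearest point reads
$$u'-u=Df_{\mathsf M'}(u')^{\top}\big(w-f_{\mathsf M'}(u')\big)=O(\rho^3),$$
and (6) follows. ∎

### 4.2. Proof of Lemma 7

The claim is trivial if $v=n$, so assume $V_\varepsilon(\mathcal F_k)\le v$. We need the disambiguation lemma of Alon et al. (2021), and include its short proof.

**Lemma 12.** *Let $V_\varepsilon(\mathcal F)\le v$ and let $U\subset\mathbb R^D$ be finite. There is a family $\mathcal I$ of subsets of $U$, with $\log_2|\mathcal I|\le v\log_2^2(|U|+1)$, that has the following property. For each $\mathsf M'\in\mathcal F$, some $I\in\mathcal I$ is disjoint from $\mathsf M'$ and contains every $y\in U$ with $\operatorname{dist}(y,\mathsf M')>\varepsilon$.*

*Proof.* A manifold gives $y$ the label $0$ if it contains $y$, the label $1$ if it is farther than $\varepsilon$ from $y$, and no label otherwise. For $\mathcal H\subseteq\mathcal F$, let $\nu(\mathcal H)\le(|U|+1)^v$ count the subsets of $U$ that $\mathcal H$ $\varepsilon$-shatters.

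Let $\mathcal H_0$ and $\mathcal H_1$ consist of the members of $\mathcal H$ giving a fixed $y\in U$ the label $0$ and $1$ respectively. Then $\nu(\mathcal H_0)+\nu(\mathcal H_1)\le\nu(\mathcal H)$. Indeed, a set shattered by either one omits $y$, and a set shattered by both is still shattered by $\mathcal H$ after $y$ is added.

Given $\mathsf M'$, scan $U$ in a fixed order, starting with $\mathcal H=\mathcal F$. At each point, guess the label $i$ that maximises $\nu(\mathcal H_i)$, with a fixed rule for ties. If $\mathsf M'$ gives the opposite label, record a mistake, output that label and replace $\mathcal H$ by $\mathcal H_{1-i}$. Otherwise output the guess.

Each mistake at least halves $\nu(\mathcal H)$, and $\nu(\mathcal H)\ge1$ because $\mathsf M'\in\mathcal H$. So there are at most $v\log_2(|U|+1)$ mistakes. Their positions determine the output. Let $I$ be the set of points with output $1$, and count the possible sets of mistakes. ∎

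Let $E_i=\{y\in\mathsf M:\operatorname{dist}(y,\mathsf M_i)>\varepsilon\}$ if $S_i$ is $\rho$-dense, and $E_i=\emptyset$ otherwise. In the first case $\mathsf M$ itself is a candidate for the pilot, so $\mathsf M_i\in\mathcal F_k$. The $E_i$ are independent and identically distributed. With $\alpha(y)=\mathbb P(y\in E_1)$, a union bound over pairs gives
$$\mathbb E[\mathbb 1_{\mathcal E_1}Q(W)]\le10\int\alpha^2\,dQ.\tag{11}$$

Fix a measurable $G\subseteq\mathsf M$, and let $S'$ be an independent copy of $S_1$. Then $m\int_G\alpha\,dQ=\mathbb E|S'\cap G\cap E_1|$. Pair the $j$th points of $S_1$ and $S'$, and condition on the unordered pairs. Apply Lemma 12 to $\mathcal F_k$ and $U=(S_1\cup S')\cap G$. Since $S_1\subseteq\mathsf M_1$,
$$|S'\cap G\cap E_1|\le\max\big(\{0\}\cup\{|I|:I\in\mathcal I,\ I\cap S_1=\emptyset\}\big).$$
A fixed $I$ avoids $S_1$ with conditional probability at most $2^{-|I|}$. The maximum therefore has conditional mean at most $\log_2|\mathcal I|+2$. As $\mathbb E|U|=2mQ(G)$, Jensen's inequality gives
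$$m\int_G\alpha\,dQ\le Cv\log^2\big(e+2mQ(G)\big).$$

Following Aden-Ali et al. (2024), apply this to the level sets $G_j=\{2^{-j}<\alpha\le2^{1-j}\}$, $j\ge1$. Then $\mu_j=mQ(G_j)$ satisfies $\mu_j\le C2^jv\log^2(e+2\mu_j)$, so $\mu_j\le C2^jv\,(j+\log(ev))^2$. Consequently
$$m\int\alpha^2\,dQ\le\sum_{j\ge1}4^{1-j}\mu_j\le Cv\log^2(ev),$$
and (11) completes the proof. ∎

### 4.3. Proof of Lemma 8

Let $x$ be bad, and use coordinates at $z=\pi_{\mathsf M}(x)$. For three indices $i$, the function $g_i=f_{\mathsf M_i}-f_{\mathsf M}$ satisfies $|g_i(0)|\ge3\varepsilon-O(\rho^3)$, by (6). For $|u|\le c\sqrt\varepsilon$ with $c$ small, (4) gives
$$|g_i(u)+g_i(-u)-2g_i(0)|\le\varepsilon .$$
Hence $|g_i|\ge2\varepsilon$ at $u$ or at $-u$. By (6), the point of $\mathsf M$ above that location is farther than $\varepsilon$ from $\mathsf M_i$.

Two of the three indices must select the same location. So $W$ contains the point of $\mathsf M$ above $u$ or the one above $-u$. This holds for every $|u|\le c\sqrt\varepsilon$, and therefore
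$$Q\big(W\cap\mathcal B(z,\sqrt\varepsilon)\big)\ge c'\varepsilon^{d/2}=c'/n.\tag{12}$$

The set of $z\in\mathsf M$ satisfying (12) depends only on $Q$ and the pilots. Let $z_1,\dots,z_N$ be a maximal $2\sqrt\varepsilon$-separated subset of it. The corresponding balls are disjoint, so $N\le nQ(W)/c'$. A bad $x$ is within $2\sqrt\varepsilon+C\rho^2\le3\sqrt\varepsilon$ of some $z_j$. ∎

### 4.4. Proof of Lemma 9

Define $r$ by $n_0b\,\omega_dr^d=t$, so that $\Psi(t)=(1+\eta)r^2/(4\kappa)$. By enlarging $C$, we may assume that $t$ is large enough for $r\ge3\sqrt\varepsilon$. Since $\varrho(z)\le C\rho^2$, we may also assume $r=O(\rho)$.

Work on $\mathcal E_0$, in coordinates at $z$. Every $\mathsf M'\in\mathcal V(S_0)$ is a graph over $[-5r,5r]^d$ with slope $O(\rho)$. By (4), its second derivative along lines has norm at most $\Lambda=(1+O(\rho^2))/\kappa$.

*An occupancy event.* Let $J_1$ and $J_2\ge2(d+1)$ be integers, to be chosen in terms of $\eta$. Divide $[-5r,5r]^d$ into $J_1^d$ *blocks* of side $a=10r/J_1$, and divide each block into $J_2^d$ congruent *cells*. A cell is *occupied* if a point of $S_0\cap Z$ lies above it. A block is *filled* if more than $(d+1)J_2^{d-1}$ of its cells are occupied.

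Let $\mathcal O$ be the event that the unoccupied cells have total volume less than $\omega_dr^d$. A union bound over sets of cells gives
$$\mathbb P(\mathcal O^c)\le2^{(J_1J_2)^d}\exp(-n_0b\,\omega_dr^d)=Ce^{-t}.$$
On $\mathcal O$, the unfilled blocks have total volume less than $\omega_dr_1^d$, where
$$r_1=r\,\big(1-(d+1)/J_2\big)^{-1/d}\le2r .$$
We show that $\varrho(z)\le\Psi(t)$ on $\mathcal O\cap\mathcal E_0$. In the rest of the proof, $C$ does not depend on $J_1$ or $J_2$.

*On a filled block all candidates nearly agree to first order.* The function $g=f_{\mathsf M'}-f_{\mathsf M}$ has a zero in each occupied cell. Let $G$ be its derivative at the centre of a filled block. Any two zeros $u,u'$ in the block satisfy $|G(u'-u)|\le Ca^2$.

Choose $j$ to maximise $|Ge_j|$. Some row of cells parallel to $e_j$ contains at least $d+2$ occupied cells. Take zeros $u,u'$ in the first and last of these. Their $j$th coordinates differ by at least $da/J_2$, and each of their other coordinates by at most $a/J_2$. Hence $|G(u'-u)|\ge|Ge_j|\,a/J_2$, and so $\|G\|\le CJ_2a$. On the closed block it follows that
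$$\|Dg\|\le CJ_2a,\qquad|g|\le CJ_2a^2.\tag{13}$$

*Each point lies on a short chord.* Let $\Phi$ be the union of the closed filled blocks, and let $|u|\le r$ with $u\notin\Phi$. For a unit vector $\xi$, put
$$\tau(\xi)=\min\big\{2r_1,\ \inf\{\tau>0:u+\tau\xi\in\Phi\}\big\}.$$
The points $u+\tau\xi$ with $0\le\tau<\tau(\xi)$ lie in unfilled blocks. In polar coordinates, their total volume is $\omega_d$ times the spherical average of $\tau(\xi)^d$. So some $\xi$ satisfies $\tau(\xi)^d+\tau(-\xi)^d<2r_1^d$, and by convexity $\tau(\xi)+\tau(-\xi)<2r_1$.

Thus $u$ is interior to a segment of half-length $l<r_1$ with both endpoints in $\Phi$. The segment does not depend on $\mathsf M'$.

*Recovery on the chord.* Parametrise the segment affinely by $\lambda\in[-1,1]$, with $u$ at $\lambda_0$. Let $F(\lambda)$ be the value of $f_{\mathsf M'}$ along it, so that $|F''|\le\Lambda l^2$.

Let $\chi(\lambda)$ be $|\lambda-\lambda_0|/2$ minus the affine function that agrees with it at $\pm1/2$. Then $|\chi|\le1$ and $|\chi'|\le1$. Integration by parts gives
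$$F(\lambda_0)=\int_{-1}^1\chi F''\,d\lambda-\big[\chi F'-\chi'F\big]_{-1}^{1}.\tag{14}$$
The function $\chi$ is convex and vanishes at $\pm1/2$. Hence $|\chi|=\chi\phi''$ almost everywhere on $[-1,1]$, where $\phi$ is the profile (9). Applying (14) to $\phi$, whose boundary terms vanish, gives
$$\int_{-1}^1|\chi|\,d\lambda=\phi(\lambda_0)\le1/4 .$$

The integral in (14) therefore has norm at most $\Lambda r_1^2/4$. By (13), the boundary term for $\mathsf M'$ differs from that for $\mathsf M$ by at most $CJ_2r^2/J_1$. So all the values $f_{\mathsf M'}(u)$, $\mathsf M'\in\mathcal V(S_0)$, lie in one ball of radius $\Lambda r_1^2/4+CJ_2r^2/J_1$. If $u\in\Phi$, the same conclusion follows directly from (13).

Every $x=(u,w)\in X$ within $3\sqrt\varepsilon$ of $z$ has $|u|\le r$ and $w=O(\rho^2)$. By (6),
$$\varrho(z)\le\frac{\Lambda r_1^2}4+\frac{CJ_2}{J_1}\,r^2+O(\rho^3).$$
Here $\rho^3=o(r^2)$, uniformly in $t$. Choosing first $J_2$, then $J_1$, and then $n$ large makes the right side at most $(1+\eta)r^2/(4\kappa)$. ∎

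### 4.5. Proof of Lemma 10

Write $\rho=\rho_m$ and $h=H(A,\mathsf M)$. By (5) and boundedness, we may restrict to the event that $S$ is $\rho$-dense. On this event $\hat h(A)\le h$, which proves the first inequality.

If $h\ge\rho$, Lemma 6(b) gives $\hat h(A)\ge h-C\rho^2\ge(1-C\rho)h$, as required.

Suppose $h<\rho$. There are non-random points $z\in\mathsf M$ and $y\in A$ with $|z-y|=h$ such that either $\operatorname{dist}(z,A)=h$ or $\operatorname{dist}(y,\mathsf M)=h$. Let $r_*$ be the smallest number $r=2^jm^{-1/d}$, $j\ge0$, for which every point of $\mathsf M$ within $8dr$ of $z$ is within $r$ of $S$. On our event $r_*\le2\rho$.

That part of $\mathsf M$ is covered by a bounded number of balls of radius $r/2$ centred on $\mathsf M$. Hence $\mathbb P(r_*>r)\le Ce^{-cmr^d}$ for each $r\le2\rho$ of the above form, and $r_*^2$ has expectation at most $Cm^{-2/d}$ on our event.

Let $\mathsf M'\in\mathcal V_\rho(S)$, and apply Lemma 6(a) with $r=r_*$. If $\operatorname{dist}(z,A)=h$, then $\operatorname{dist}(z,\mathsf M')\le Cr_*^2$ gives $H(A,\mathsf M')\ge h-Cr_*^2$.

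Now let $\operatorname{dist}(y,\mathsf M)=h$. Any point of $\mathsf M'$ within $h$ of $y$ is within $2h$ of $z$, and hence within $C(r_*+h)^2$ of $\mathsf M$. So $\operatorname{dist}(y,\mathsf M')\ge h-C(r_*+h)^2$.

In both cases $H(A,\mathsf M')\ge(1-C\rho)h-Cr_*^2$. Take the infimum over $\mathsf M'$ and then the expectation. ∎

### 4.6. Proof of Lemma 11

*Reach.* We have $|\phi''|\le1$ and $|\phi'(\lambda)|\le|\lambda|$. So the gradient of $f_\sigma$ is $1/\kappa$-Lipschitz, and it has norm $O(r)$. We check (G1) for each pair of points of $\mathsf M_\sigma$.

If both points lie in $[-3a,3a]^D$, it follows from Taylor's formula. If neither lies in the modified part, it is inherited from $\mathsf M_\circ$. In the remaining case the points are at least $a$ apart. They and their tangent planes have moved by $O(r)$, so (G1) holds for large $n$ because $\mathsf M_\circ$ has reach greater than $\kappa$. Also $\mathsf M_\sigma\subseteq\mathcal K$ for large $n$.

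*Density.* All bumps, of either sign, have the same mass $p=b\,\omega_dr^d(1+O(r^2))$. Since $v'p\to0$, the density off the bumps, which does not depend on $\sigma$, tends to $1/\operatorname{vol}(\mathsf M_\circ)\in(b,B)$.

*Separation.* If $\sigma_j\ne\sigma'_j$, the tip of the $j$th bump of $\mathsf M_\sigma$ lies on the normal to $\mathsf M_{\sigma'}$ at the opposite tip. The two tips are $r^2/(2\kappa)=2\psi_n(t)$ apart. This is less than the reach, so it is also the distance from the first tip to $\mathsf M_{\sigma'}$.

*Affinity.* If no observation falls on the $j$th bump, reversing $\sigma_j$ preserves the likelihood and changes the parity. So $\mathbb P_0$ and $\mathbb P_1$ have equal densities on the event that some bump is empty, and the affinity is at least the probability of that event.

The number of empty bumps has mean $\mu=v'(1-p)^n$. Its second moment is at most $\mu+v'^2(1-2p)^n\le\mu+\mu^2$. By the Cauchy–Schwarz inequality, it is positive with probability at least $\mu/(1+\mu)$. Finally $(1-p)^n=(1+o(1))e^{-t}$, because $tr^2\to0$ and $np^2\to0$ uniformly in $v$. ∎
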